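\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Nact}{N_{\mathrm{act}}}
\newcommand{\Ntot}{N_{\mathrm{tot}}}
\newcommand{\Rr}{R_{\mathrm{route}}}
\newcommand{\Pexp}{\Pi_{\mathrm{exp}}}
\newcommand{\Psh}{\Pi_{\mathrm{sh}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bl}{\mathbf{l}}
\DeclareMathOperator{\rank}{rank}

\title{Routing Entropy and Sharp Joint Scaling Laws\\ for Mixture-of-Experts Transformers}
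\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a Mixture-of-Experts (MoE) Transformer gains from the parameters that it stores but does not read. The target is a weighted sum of $C^\beta$ functions of independent factors, each of intrinsic dimension $d$. For every weight sequence, one formula gives the minimax risk, up to constant factors in the risk and in the number of expert calls. The lower bound holds at every depth, for arbitrary attention, experts and learned routers, provided that the trainable parameters have finite precision. For power-law weights that decay fast enough, the risk of $L$ layers with top-$k$ routing among $M$ experts, trained on $n$ samples, has the exact order
\[
\Ntot^{-2\beta/d}+\Nact^{-2\beta/d}\bigl(Lk\log(eM/k)\bigr)^{-\nu}+n^{-2\beta/(2\beta+d)},
\]
where $\nu>0$ is set by the decay. This derives the functional form of the empirical scaling law for fine-grained MoE and adds its dependence on the number of experts. The approximation exponents are unchanged when the factors interact at all orders. For finitely many equal weights we obtain a weighted geometric mean of the active and total sizes. In the power-law case, with polynomially many experts, sparsity improves the compute-optimal exponent only if the number of expert calls grows polynomially with scale.
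\end{abstract}

\section{Introduction}

A Mixture-of-Experts (MoE) Transformer stores $\Ntot$ parameters and reads $\Nact$ of them for each token \cite{shazeer,fedus}. Which dense model is it equivalent to? Experiments place the answer between the two counts, and find that it depends on how finely the active parameters are divided into experts \cite{clark,krajewski,tian}. A theory of MoE scaling should therefore explain (i) why inactive parameters help, (ii) why they help less than active ones, and (iii) what sets the rate of exchange.

Zoubeirou a Mayaki \cite{mayaki} proposed to study MoE scaling for $C^\beta$ targets on a $d$-dimensional manifold, by separating active capacity from the combinatorics of routing. That paper leaves open the approximation gain from specialization and the corresponding lower bounds. A single manifold cannot answer question (ii). The router can cut it into small pieces and give one piece to each expert, so the active size hardly matters.

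The situation changes when a prediction depends on several factors at once. To benefit from specialization on a factor, the model must spend routing decisions on locating that factor. With $L$ layers that each select $k$ of $M$ experts, these decisions carry at most
\[
\Rr=Lk\log(eM/k)
\]
nats. We call this quantity the \emph{routing entropy}. It appears in \cite{mayaki} as an overhead. We show that it is the resource that converts stored parameters into accuracy, and we compute the conversion rate.

Our contributions are the following.
\begin{itemize}[leftmargin=*,nosep]
\item \textbf{A lower bound on active size at every depth.} A direct-sum inequality (Lemma~\ref{lem:direct}) shows that each factor must be paid for in error, in active parameters or in routing entropy. It places no restriction on the computation inside the network.
\item \textbf{Matching approximation and generalization bounds.} For every weight sequence, an explicit allocation problem bounds the minimax risk from both sides (Theorems~\ref{thm:approx} and~\ref{thm:gen}). Fixed routers and ReLU experts attain the upper bound.
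\item \textbf{Joint scaling laws.} We obtain a law in active size, total size, routing entropy and sample size with no logarithmic gap (Theorem~\ref{thm:power}). We extend its approximation part to interactions of all orders (Theorem~\ref{thm:mixed}). We also prove a geometric-mean law (Theorem~\ref{thm:geo}) and find the compute-optimal exponents (Corollary~\ref{cor:compute}).
\end{itemize}

\section{Related Work}

\paragraph{Statistical theory of MoE.}
The analysis in \cite{mayaki} adapts the intrinsic-dimension theory of dense Transformers \cite{havrilla}. We do not use its covering-number bound, whose union over routing patterns covers only routers that ignore the input. Ghosh, Nguyen and Rinaldo \cite{ghosh} show that, with input-dependent routing, the worst-case estimation error involves the parameters of all experts. Further results on top-$k$ mixtures appear in \cite{he,nguyen}, and \cite{khalesi} relates the information rate of a gate to generalization. Our question is what a small \emph{active} size prevents, even with unlimited data.

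\paragraph{Expressivity of sparse models.}
Kratsios et al.\ \cite{kratsios} trade expert size against the number of experts for H\"older targets. Wang and E \cite{wang} construct deep MoE networks on product manifolds, with a number of layers proportional to the number of factors. Our construction also routes factor by factor, but it has fewer calls than factors and must share them. Su et al.\ \cite{su} count linear regions.

The closest lower bound is that of Boix-Adsera and Rigollet \cite{boix}, who separate single MoE layers according to $\binom Mk$. Jelassi et al.\ \cite{jelassi} show that experts cannot replace width in a one-layer Transformer on a graph problem. To our knowledge, no earlier result gives matching rates in both parameter counts for networks of arbitrary depth.

\paragraph{Communication and nonparametric bounds.}
We treat a forward pass as a conversation between the input and the weights. This is the reduction from data structures to asymmetric communication of Miltersen et al.\ \cite{mnsw}. Charging $\log\binom Mk$ for $k$ simultaneous reads comes from P\u{a}tra\c{s}cu and Thorup \cite{pt}; see also \cite{patrascu}. Direct sums through the chain rule are standard in information complexity \cite{bjks}. Our inequality differs in that it concerns the mean squared error of one real-valued sum with unequal weights. The sample-size term in our bounds is the familiar one for additive regression \cite{stone,yang}, and our multiscale coding follows Kolmogorov and Tikhomirov \cite{kt}.

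\paragraph{Empirical scaling laws.}
Clark et al.\ \cite{clark} fit the loss as a function of base size and number of experts. Krajewski et al.\ \cite{krajewski} add granularity at a fixed expansion rate, and leave a formula in all the variables to future work. Later studies vary the sparsity \cite{abnar,tian}. Section~\ref{sec:emp} compares these laws with ours.

\section{MoE Model and Approximation Theory}

Fix the number $\ell$ of routed positions and the precision $b\ge1$.

\begin{definition}[MoE Transformer]\label{def:moe}
A \emph{shape} is a tuple $(L,M,k,\Psh,\Pexp)$ with $1\le k\le M$. The trainable parameter $\theta$ consists of a shared vector $\theta_0$ with $\Psh$ entries and, for each layer $i\le L$ and expert $m\le M$, a vector $\theta_{i,m}$ with $\Pexp$ entries. Each entry takes at most $2^b$ values. The network starts from $\ell$ token states $H^{(0)}=\mathrm{Emb}(x;\theta_0)$. Block $i$ has two steps.
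\begin{enumerate}[nosep]
\item \textbf{Attention:} $\widetilde H=H^{(i-1)}+\mathrm{Attn}_i(H^{(i-1)};\theta_0)$.
\item \textbf{MoE:} each token state $h$ of $\widetilde H$ selects a set $S_i(h;\theta_0)$ of $k$ experts and becomes
\[
h+\sum_{m\in S_i(h;\theta_0)}g_{i,m}(h;\theta_0)\,F_{i,m}(h;\theta_{i,m}).
\]
\end{enumerate}
The prediction is $T_\theta(x)=\mathrm{Out}(H^{(L)};\theta_0)$. An \emph{architecture} of this shape is any choice of the width and of the measurable maps $\mathrm{Emb},\mathrm{Attn}_i,S_i,g_{i,m},F_{i,m},\mathrm{Out}$, made before the target is known.
\end{definition}

This covers softmax attention, normalization, shared experts, learned top-$k$ routers and experts of any depth. Activations and frozen weights may be arbitrary real numbers. We write
\[
t=Lk,\qquad E=M/k,\qquad \Nact=\Psh+t\Pexp,\qquad \Ntot=\Psh+tE\Pexp .
\]
Thus $t$ is the number of \emph{expert calls} per token, $E$ is the \emph{expansion rate}, and $\Rr=t\log(eE)$. We consider shapes with
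\begin{equation}\label{eq:shape}
\Psh\le\kappa\,t\Pexp,\qquad \Pexp\ge C_*\log(eE),
\end{equation}
where $\kappa$ is any fixed constant and $C_*$ is a sufficiently large one. The first condition says that experts hold a fixed fraction of the active parameters, so that $\Ntot\asymp E\Nact$. The second says that an expert is larger than its address.

\begin{definition}[Factor model]\label{def:data}
Let $\mu$ be a probability measure with compact support $\cM\subset[0,1)^D$. Assume that every ball of radius $r\le1$ centered in $\cM$ has measure of order $r^d$, where $d>0$. An example is the volume measure of a compact $d$-dimensional $C^1$ submanifold. The input $X=(X_1,X_2,\dots)$ has independent coordinates with law $\mu$. Given weights $1=w_1\ge w_2\ge\dots\ge0$ with $\sum_jw_j^2\le W$, let
\[
\cF_w=\Bigl\{\sum_jw_jf_j(x_j):\ \|f_j\|_{C^\beta(\mathbb R^D)}\le1,\ \int f_j\,d\mu=0\Bigr\}.
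\]
We observe $n$ independent copies of $(X,Y)$, where $Y$ is $f(X)$ plus independent $N(0,\sigma^2)$ noise and $\sigma>0$.
\end{definition}

The weights $(1,0,0,\dots)$ give the single-manifold model. Throughout, $\alpha=2\beta/d$, logarithms are natural, and functions are measured in the $L^2$ norm of the input law. Unless stated otherwise, constants depend only on $(\mu,\beta,\sigma,W,\ell,b,\kappa)$. They never depend on the shape or on $n$.

\subsection{Approximation Bounds Under H\"older Smoothness}

The best approximation error of a shape is
\[
\cA=\inf_{\text{architecture}}\ \sup_{f\in\cF_w}\ \min_\theta\|T_\theta-f\|^2 .
\]
For $A,t>0$ and $E\ge1$, define
\begin{equation}\label{eq:psi}
\Psi(A,E,t)=\inf_{p_j\ge0,\ \sum_jp_j\le1}\ \sum_jw_j^2\Bigl[(1+p_jA)\,E^{\min(1,\,p_jt)}\Bigr]^{-\alpha}.
\end{equation}

\begin{theorem}\label{thm:approx}
There are constants $c,C>0$ such that, for every weight sequence and every shape satisfying \eqref{eq:shape},
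\[
c\,\Psi(\Nact,E,Ct)\ \le\ \cA\ \le\ C\,\Psi(\Nact,E,t/2).
\]
The lower bound does not require \eqref{eq:shape}. The upper bound is attained with routers that do not depend on the target and with ReLU experts. The experts called by one token contain $O(\Nact\log\Ntot)$ nonzero weights, including the frozen ones.
\end{theorem}

\begin{remark}[Meaning of the formula]
Factor $j$ receives a share $p_j$ of the calls and of the active parameters. If it owns a whole call, that call can choose among $E$ regions of the factor, which multiplies its effective size by $E$. If it owns only a fraction $p_jt$ of a call, the multiplier falls to $E^{p_jt}$. The lower bound says that depth, learned routing and coding across experts improve on this allocation by at most constant factors in the error and in $t$.
\end{remark}

\begin{proof}[Proof sketch]
For the upper bound (Appendix~\ref{app:upper}), each expert stores the spline coefficients of a few factors on a product of small cubes. For the lower bound (Appendix~\ref{app:lower}), let $Z$ record the routing decisions and the parameters read in one forward pass. It carries $O(\Rr)$ information about the input and $O(\Nact)$ information about the target. Given $Z$, the input and the target remain independent. Lemma~\ref{lem:direct} below then applies.
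\end{proof}

\subsection{MoE Generalization Bounds}

The minimax risk of a shape, over all estimators $\hat\theta$, is
\[
\cR_n=\inf_{\text{architecture}}\ \inf_{\hat\theta}\ \sup_{f\in\cF_w}\EE\|T_{\hat\theta}-f\|^2 .
\]
The contribution of the sample size is
\[
\cD_n=\sum_j\min\Bigl\{w_j^2,\ w_j^{2/(1+\alpha)}n^{-\alpha/(1+\alpha)}\Bigr\}.
\]

\begin{theorem}\label{thm:gen}
For every weight sequence, every shape satisfying \eqref{eq:shape} and every $n\ge1$,
\[
c\,\bigl[\Psi(\Nact,E,Ct)+\cD_n\bigr]\ \le\ \cR_n\ \le\ C\,\bigl[\Psi(\Nact,E,t/2)+\cD_n\bigr].
\]
\end{theorem}

Both lower bounds follow from the next inequality, in which $I$ denotes mutual information.

\begin{lemma}[Direct-sum inequality]\label{lem:direct}
Let $\cJ$ be a finite set of indices. For $j\in\cJ$, let $y_j>0$ and $q_j,u_j\ge1$ satisfy
\begin{equation}\label{eq:adm}
y_j\le w_j^2\bigl(q_je^{u_j-1}\bigr)^{-\alpha}.
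\end{equation}
There is a family $f_\xi\in\cF_w$, indexed by finite sign vectors and satisfying $\|f_\xi\|^2\le\sum_jy_j$, with the following property. Let $\xi$ be uniform and independent of $X$. If $\xi$ and $X$ are also independent given $Z$, and $T$ is a function of $(X,Z)$, then
\[
\sum_{j\in\cJ}y_j\le C_1\Bigl[\EE\bigl(T-f_\xi(X)\bigr)^2+\bigl(1+I(\xi;Z)\bigr)\max_j\frac{y_j}{q_j}+I(X;Z)\max_j\frac{y_j}{u_j}\Bigr].
\]
\end{lemma}

\begin{proof}[Proof sketch]
The target is a linear form $\langle\xi,\Phi(X)\rangle$. The variable $Z$ can substantially reduce the variance of $\xi$ in only $O(1+I(\xi;Z))$ directions. A good prediction therefore forces $\Phi(X)$ to lie near a subspace of that dimension. This subspace may mix the factors, and conditioning on $Z$ makes the factors dependent. A martingale decomposition handles both difficulties and reduces the problem to one factor at a time (Appendix~\ref{app:direct}).
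\end{proof}

\section{Neural Scaling Laws}

We now evaluate the bounds. All shapes in this section satisfy \eqref{eq:shape}, and the proofs are in Appendix~\ref{app:laws}.

\subsection{Joint Model and Data Scaling}

\begin{theorem}[Power-law weights]\label{thm:power}
Let $w_j^2=j^{-1-\tau}$ with $\tau>0$, and allow constants to depend on $\tau$. If $\nu:=\tau-\alpha>0$, then
\begin{equation}\label{eq:law}
\cR_n\ \asymp\ \underbrace{\Ntot^{-\alpha}}_{\text{storage}}+\underbrace{\Nact^{-\alpha}\,\Rr^{-\nu}}_{\text{routing}}+\underbrace{n^{-\alpha/(1+\alpha)}}_{\text{data}} .
\end{equation}
If $\tau<\alpha$, then $\cR_n\asymp\Nact^{-\tau}+n^{-\tau/(1+\tau)}$.
\end{theorem}

When $\tau<\alpha$, the error comes from a long tail of weak factors, and inactive parameters improve it by at most a constant factor. When $\tau>\alpha$, a dense model ($E=1$) of size $N$ has risk of order $N^{-2\beta/d}+n^{-2\beta/(2\beta+d)}$, as on a single manifold. Dense scaling exponents thus reveal nothing about $\nu$. It is a second property of the data, and it governs the value of sparsity.

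\subsection{Routing-limited and Storage-limited Regimes}

For $\nu>0$, the dense size that matches a given MoE model is
\[
N_{\mathrm{eff}}\asymp\min\bigl\{\Ntot,\ \Nact\,\Rr^{\nu/\alpha}\bigr\}.
\]
The two terms cross at an expansion rate $E^\star\asymp(t\log(et))^{\nu/\alpha}$. Below $E^\star$, the MoE model matches a dense model of the same total size. Above $E^\star$, further experts help only through $\log E$. At fixed active size, making more calls to smaller experts raises the threshold. Depth and $k$ enter only through their product.

\subsection{Interactions of All Orders}

The approximation exponents in \eqref{eq:law} do not depend on additivity. Let $\mathcal P_0\subset L^2(\mu)$ be the constants. For $l\ge1$, let $\mathcal P_l$ be the piecewise polynomials of degree less than $\beta$ on dyadic cubes of side $2^{-l}$. Put $\cW_0=\mathcal P_0$ and $\cW_l=\mathcal P_l\ominus\mathcal P_{l-1}$. For a finitely supported sequence $\bl=(l_j)$, let $\Delta_\bl$ be the orthogonal projection onto $\cW_\bl=\bigotimes_j\cW_{l_j}$. Define
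\[
\cF_w^{\mathrm{mix}}=\Bigl\{f:\ \|\Delta_\bl f\|\le\prod_{j:\,l_j>0}w_j2^{-\beta l_j}\ \text{ for all }\bl\Bigr\}.
\]
This is a class of dominating mixed smoothness with product weights in the sense of \cite{sloan}. Every finite set of factors may interact.

\begin{theorem}\label{thm:mixed}
Let $w_j^2=j^{-1-\tau}$ with $\nu=\tau-\alpha>0$. Let $\cA^{\mathrm{mix}}$ be the best approximation error over $\cF_w^{\mathrm{mix}}$, and put $\varepsilon_*=\Ntot^{-\alpha}+\Nact^{-\alpha}\Rr^{-\nu}$. For every $\delta>0$, with constants that may depend on $\tau$,
\[
c\,\varepsilon_*\le\cA^{\mathrm{mix}}\le C_\delta\,\Ntot^{\delta}\,\varepsilon_* .
\]
\end{theorem}

\subsection{A Geometric-Mean Law}

With finitely many factors, a constant multiplying $t$ changes an exponent. A separate argument removes this constant.

\begin{theorem}[Equal weights]\label{thm:geo}
Let $\ell=1$, $w_1=\dots=w_J=1$, and $w_j=0$ for $j>J$. Put $\gamma=\min(1,t/J)$. If $t$ divides $J$ or $t\ge J$, then
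\[
\cR_n\asymp\bigl(\Nact^{1-\gamma}\Ntot^{\gamma}\bigr)^{-\alpha}+n^{-\alpha/(1+\alpha)},
\]
with constants that may depend on $J$. For other $t$ the lower bound still holds, and the upper bound holds with $1/\lceil J/t\rceil$ in place of $\gamma$.
\end{theorem}

The case $J=2t$ gives $N_{\mathrm{eff}}\asymp\sqrt{\Nact\Ntot}$, an informal rule of thumb among practitioners.

\subsection{Compute-optimal Trade-offs}

As in \cite{mayaki}, we measure training compute by $\mathsf C=n\Nact$.

\begin{corollary}\label{cor:compute}
Let $w_j^2=j^{-1-\tau}$ with $\nu>0$, and fix $g\in[0,1)$. Optimize over $n$ and over shapes with $t\le\Nact^{\,g}$ and $\log E=O(\log\mathsf C)$. Up to powers of $\log\mathsf C$, the best risk is
\[
\mathsf C^{-\alpha_C},\qquad \alpha_C=\Bigl(1+\frac1\alpha+\frac1{\alpha+g\nu}\Bigr)^{-1}.
\]
It is attained with $\Nact\asymp\mathsf C^{\alpha_C/(\alpha+g\nu)}$, $t\asymp\Nact^{\,g}$ and $E\asymp t^{\nu/\alpha}$.
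\end{corollary}

At $g=0$ the exponent is $\beta/(\beta+d)$, the dense exponent, which \cite{mayaki} proposed for MoE. In this model it is the true exponent when $Lk$ is bounded, even with polynomially many experts. It is strictly exceeded as soon as $Lk$ grows like a power of the model size.

\section{Comparison to Empirical Scaling Laws}\label{sec:emp}

Krajewski et al.\ \cite{krajewski} fix $E=64$ and vary the granularity, which is our $k$. They fit a law of the form
\[
\text{loss}=c_0+\Bigl(c_1+\frac{c_2}{k^{\hat\nu}}\Bigr)\Ntot^{-\hat\alpha}+c_3\,n^{-\hat\alpha_D}.
\]
Since $\Ntot\asymp E\Nact$, equation \eqref{eq:law} can be written as
\[
\cR_n\asymp\Bigl(1+\frac{E^{\alpha}}{(Lk\log(eE))^{\nu}}\Bigr)\Ntot^{-\alpha}+n^{-\alpha/(1+\alpha)} .
\]
At fixed $L$ and $E$ the forms coincide. In both, granularity acts through a power law, its benefit stops at a floor set by the total size, and it does not interact with the data term. Our formula also gives the dependence on $E$ and $L$.

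The threshold $E^\star$ is consistent with the diminishing returns to experts in \cite{clark}. The gain $E^{t/J}$ in Theorem~\ref{thm:geo} is consistent with \cite{tian}, where the gain is a power of the sparsity modulated by granularity.

These are agreements of form. We ran no experiments, and the theory does not predict the fitted numbers. For example, \cite{krajewski} report $\hat\alpha=0.115$ and $\hat\alpha_D=0.147$, whereas our data exponent is always smaller than $\alpha$.

\section{Discussion and Limitations}

Routing entropy limits how many factors a model can specialize on at once. Factors beyond this limit must be represented densely, however large the expert pool is. Fixed routers, as in hash layers \cite{roller}, attain the limit once the factors are available as coordinates.

\paragraph{Limitations and future directions.}
The upper bounds assume independent factors with known coordinates, law, weights and smoothness. They use least squares with coefficients shared between experts. We do not analyze gradient descent or the running time of the fit.

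Sizes count trainable parameters. If frozen expert weights are counted too, the upper bound of Theorem~\ref{thm:approx} loses a logarithmic factor in size. Some restriction on precision is necessary in Definition~\ref{def:moe}, since one real number could otherwise encode the whole target.

The constants depend on $\ell$, because $\ell$ positions that cooperate on one prediction can read $\ell$ times as many experts. Our laws thus concern the budget per prediction. Finally, the exact exponent in Theorem~\ref{thm:geo} remains open when $t<J$ does not divide $J$.

\section{Conclusion}

For targets built from many low-dimensional factors, we have characterized the risk of MoE Transformers of any depth in terms of active size, total size, routing entropy and sample size. The characterization identifies when an MoE model behaves like a dense model of its total size, when it behaves like one of its active size, and how it moves between the two.

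\appendix

\section{Additional Preliminaries}

\subsection{Information and conditional covariance}

For probability laws $\mathsf P,\mathsf Q$, a bounded function $h$ and an event $G$, we use the standard inequalities
\begin{equation}\label{eq:kl}
\EE_{\mathsf P}h\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\log\EE_{\mathsf Q}e^h,
\qquad
\mathsf P(G)\log\frac1{\mathsf Q(G)}\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\log2 .
\end{equation}
We also use a special case of \cite[Corollary 2.4]{rv}. If $\xi$ is a uniform sign vector, $P$ is an orthogonal projection of rank $r$ and $v$ is any vector, then, for an absolute constant $c>0$,
\begin{equation}\label{eq:ball}
\Pr\bigl(\|P\xi-v\|<\sqrt r/2\bigr)\le2e^{-cr}.
\end{equation}

\begin{lemma}\label{lem:rank}
Let $\xi$ be a uniform sign vector and let $Z$ be any random variable. Let $P_Z$ project onto the eigenspaces of $\operatorname{Cov}(\xi\mid Z)$ with eigenvalue below $1/8$. Then $\EE\rank P_Z\le C(1+I(\xi;Z))$.
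\end{lemma}

\begin{proof}
Fix $Z=z$ with $r=\rank P_z\ge1$, and put $v=P_z\EE[\xi\mid z]$. Then $\EE[\|P_z\xi-v\|^2\mid z]\le r/8$. By Markov's inequality, the event in \eqref{eq:ball} has conditional probability at least $1/2$. The second inequality in \eqref{eq:kl} shows that the conditional law of $\xi$ has divergence at least $(cr-3\log2)/2$ from the uniform law. Average over $z$.
\end{proof}

\subsection{Bump functions}

\begin{lemma}\label{lem:bump}
There are constants $0<c_0\le1\le C_0$ with the following property. For every integer $m\ge1$ there are functions $\psi_1,\dots,\psi_m:\mathbb R^D\to[-1,1]$ with disjoint supports such that
\[
\int\psi_i\,d\mu=0,\qquad \mu(\psi_i\ne0)\le C_0/m,\qquad \mu(|\psi_i|=1)\ge c_0/m,
\]
and $\|c_0m^{-\beta/d}\sum_i\xi_i\psi_i\|_{C^\beta}\le1$ for all signs $\xi_i$.
\end{lemma}

\begin{proof}
Let $h=cm^{-1/d}$. The balls of radius $6h$ around a maximal $6h$-separated subset of $\cM$ cover $\cM$. For small $c$, this subset therefore has at least $2m$ points. Form $m$ disjoint pairs $(z,z')$ of them.

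Fix a smooth $\phi:\mathbb R^D\to[0,1]$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. For each pair put $\psi=a\phi((\cdot-z)/h)-a'\phi((\cdot-z')/h)$. Choose $a,a'>0$ so that the mean is zero and $\max(a,a')=1$. The two measure bounds follow from the regularity of $\mu$. The bumps are at least $2h$ apart, so every signed sum has $C^\beta$ norm $O(h^{-\beta})$.
\end{proof}

\subsection{Spline expansions with bounded digits}

Let $B$ be the tensor-product cardinal B-spline of order $\lceil\beta\rceil+1$ on $\mathbb R^D$. Put $B_{l,v}(z)=B(2^lz-v)$ for $v\in\mathbb Z^D$, and let $V_l$ consist of the sums $\sum_vc_vB_{l,v}$ with bounded coefficients. We use three standard facts (see \cite{devore}):
\begin{itemize}[nosep]
\item $V_{l-1}\subset V_l$;
\item $\|\sum_vc_vB_{l,v}\|_\infty\asymp\sup_v|c_v|$;
\item if $\|g\|_{C^\beta}\le1$, some $Q_lg\in V_l$ satisfies $\|g-Q_lg\|_\infty\le C2^{-\beta l}$.
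\end{itemize}
In addition, for $\delta\le1/2$, a ReLU network with $O(\log(1/\delta))$ nonzero weights approximates $B$ uniformly on $\mathbb R^D$ within $\delta$ \cite[Lemma 1]{suzuki}.

Let $\mathcal N(s)$ be the number of half-open dyadic cubes of side $2^{-s}$ that meet $\cM$. Then $\mathcal N(0)=1$, and $\mathcal N(s)\asymp2^{sd}$ by the regularity of $\mu$. Let $\cS_\lambda$ be the set of sums
\[
\sum_{l=0}^{\lambda}2^{-\beta l}\sum_vc_{l,v}B_{l,v},\qquad c_{l,v}\in\mathbb Z,\quad|c_{l,v}|\le C_2,
\]
where only splines whose support meets $\cM$ are included. We call the integers $c_{l,v}$ \emph{digits}.

\begin{lemma}\label{lem:spline}
For a suitable constant $C_2$, the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item The elements of $\cS_\lambda$ are bounded by $C$, and $\log|\cS_\lambda|\le C2^{\lambda d}$.
\item If $\|g\|_{C^\beta}\le1$, some element of $\cS_\lambda$ is within $C2^{-\beta\lambda}$ of $g$ on $\cM$.
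\item If $G$ is a dyadic cube of side $2^{-s}$ with $s\le\lambda$, at most $C(s+2^{(\lambda-s)d})$ digits affect the values on $G\cap\cM$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (c), each level $l<s$ contributes $O(1)$ splines. For $l\ge s$, attach to each relevant spline a ball of radius $2^{-l}$ centered at a point of $G\cap\cM$ in its support. These balls have bounded overlap, each has measure at least $c2^{-ld}$, and their union has measure at most $C2^{-sd}$. So there are at most $C2^{(l-s)d}$ of them. Summing over $l$ proves (c). The case $s=0$ gives the count in (a), and boundedness follows from $\sum_l2^{-\beta l}<\infty$.

For (b), put $g_{-1}=0$. Round the level-$l$ coefficients of $Q_lg-g_{l-1}\in V_l$ to $2^{-\beta l}\mathbb Z$, and add the resulting spline to $g_{l-1}$ to obtain $g_l$. Then $\|g_l-Q_lg\|_\infty\le C2^{-\beta l}$, so $\|g_l-g\|_\infty\le C2^{-\beta l}$. It follows that $\|g_l-g_{l-1}\|_\infty\le C2^{-\beta l}$, and hence the digits are bounded. Discard the splines whose support misses $\cM$.
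\end{proof}

\section{Proof of Lemma~\ref{lem:direct}}\label{app:direct}

\paragraph{Step 1: the random target.}
Put $K=14C_0/c_0$ and $m_j=\lceil Kq_je^{u_j}\rceil$. Put $a_j^2=c_1y_j$, where $c_1=c_0^2(2eK)^{-\alpha}\le1$. By \eqref{eq:adm}, $a_j\le c_0w_jm_j^{-\beta/d}$. Take $m_j$ functions $\psi_{j,i}$ from Lemma~\ref{lem:bump} and set
\[
f_\xi(x)=\sum_{j\in\cJ}a_j\sum_{i\le m_j}\xi_{j,i}\psi_{j,i}(x_j).
\]
Then $f_\xi\in\cF_w$ and $\|f_\xi\|^2\le\sum_ja_j^2\le\sum_jy_j$.

Let $\Phi_j$ be the vector with entries $\psi_{j,i}(X_j)$ in block $j$ and zeros in the other blocks. It has at most one nonzero entry, $\|\Phi_j\|_1\le1$, and $\EE\|\Phi_j\|^2\ge c_0$. With $\Phi=\sum_ja_j\Phi_j$ we have $f_\xi(X)=\langle\xi,\Phi\rangle$.

Write $P=P_Z$ for the projection of Lemma~\ref{lem:rank} and $P^\perp$ for its complement. Given $(X,Z)$, the prediction $T$ is fixed and $\xi$ has covariance $\operatorname{Cov}(\xi\mid Z)$. Hence
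\begin{equation}\label{eq:var}
\EE\bigl(T-f_\xi(X)\bigr)^2\ge\EE\bigl[\Phi^\top\operatorname{Cov}(\xi\mid Z)\,\Phi\bigr]\ge\tfrac18\,\EE\|P^\perp\Phi\|^2 .
\end{equation}

\paragraph{Step 2: separating the factors.}
Let $\bar\Phi_j=\EE[\Phi_j\mid Z,X_{<j}]$. Since $P$ is a function of $Z$, the vectors $P^\perp(\Phi_j-\bar\Phi_j)$ are martingale differences, and so are orthogonal in $L^2$. The vectors $\bar\Phi_j$ lie in different blocks, and so are orthogonal pointwise. Therefore
\[
\sum_ja_j^2\,\EE\|P^\perp(\Phi_j-\bar\Phi_j)\|^2
=\EE\Bigl\|P^\perp\Bigl(\Phi-\sum_ja_j\bar\Phi_j\Bigr)\Bigr\|^2
\le2\,\EE\|P^\perp\Phi\|^2+2\sum_ja_j^2\,\EE\|\bar\Phi_j\|^2 .
\]
We also have
\[
\|\Phi_j\|^2\le\|P\Phi_j\|^2+2\|P^\perp(\Phi_j-\bar\Phi_j)\|^2+2\|\bar\Phi_j\|^2,
\qquad \EE\|\bar\Phi_j\|^2=\EE\langle\bar\Phi_j,\Phi_j\rangle .
\]
Combining these relations gives
\begin{equation}\label{eq:split}
c_0\sum_ja_j^2\le4\,\EE\|P^\perp\Phi\|^2+7\sum_ja_j^2\,\EE h_j,
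\qquad
h_j=\tfrac17\bigl(\|P\Phi_j\|^2+6|\langle\bar\Phi_j,\Phi_j\rangle|\bigr)\in[0,1].
\end{equation}

\paragraph{Step 3: one factor.}
The variable $h_j$ is a function of $X_j$ and $(Z,X_{<j})$. Let $\EE'$ denote expectation under the product of their marginal laws. Let $r_j$ be the expected trace of the $j$th diagonal block of $P$.

The vector $\Phi_j$ has at most one nonzero entry, and each entry is nonzero with probability at most $C_0/m_j$. Thus $\EE'\|P\Phi_j\|^2\le C_0r_j/m_j$. Since $\|\bar\Phi_j\|_1\le1$, we also have $\EE'|\langle\bar\Phi_j,\Phi_j\rangle|\le C_0/m_j$. So $\EE'h_j\le C_0(r_j+1)/m_j$.

Put $I_j=I(X_j;Z,X_{<j})$. Apply the first inequality in \eqref{eq:kl} to $u_jh_j$, and use $e^{uh}\le1+e^uh$ for $h\in[0,1]$. This gives
\begin{equation}\label{eq:one}
\EE h_j\le\frac{I_j+e^{u_j}\EE'h_j}{u_j}\le\frac{I_j}{u_j}+\frac{C_0}{K}\Bigl(\frac{r_j}{q_j}+1\Bigr).
\end{equation}

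\paragraph{Step 4: summation.}
The $X_j$ are independent, so $I_j=I(X_j;Z\mid X_{<j})$ and $\sum_jI_j\le I(X;Z)$. By Lemma~\ref{lem:rank}, $\sum_jr_j\le C(1+I(\xi;Z))$. Insert \eqref{eq:one} into \eqref{eq:split}. Since $7C_0/K=c_0/2$, the constant term is absorbed by the left side:
\[
\frac{c_0}2\sum_ja_j^2\le4\,\EE\|P^\perp\Phi\|^2+C\bigl(1+I(\xi;Z)\bigr)\max_j\frac{a_j^2}{q_j}+7\,I(X;Z)\max_j\frac{a_j^2}{u_j}.
\]
Now use \eqref{eq:var} and $a_j^2=c_1y_j$. \qed

\section{Proof of the Lower Bounds in Theorems~\ref{thm:approx} and~\ref{thm:gen}}\label{app:lower}

\subsection{The transcript of a forward pass}

Fix an architecture. Let $\theta=\theta(\xi)$, where $\xi$ is independent of $X$. The \emph{transcript} $Z$ lists $\theta_0$ and then, for each layer and position, the selected set of experts and their parameters.

\begin{lemma}\label{lem:transcript}
The prediction $T_\theta(X)$ is a function of $(X,Z)$, and $X$ and $\xi$ are independent given $Z$. For fixed $\xi$, the transcript takes at most $e^{\ell\Rr}$ values. Moreover,
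\[
I(X;Z)\le\ell\Rr,\qquad I(\xi;Z)\le b\ell\Nact .
\]
\end{lemma}

\begin{proof}
Given a transcript $z$, we can run the network on any input using the experts and parameters listed in $z$. Let $G_z$ be the set of inputs for which every router in this run selects the set listed in $z$. By induction on the layers,
\[
\{Z=z\}=\{X\in G_z\}\cap\{\theta(\xi)\text{ agrees with the parameters listed in }z\}.
\]
On this event the run computes $T_\theta(X)$. The event is a product set, which gives the conditional independence.

For fixed $\xi$, the transcript is determined by the selected sets. There are at most $\binom Mk^{\ell L}\le e^{\ell\Rr}$ choices of these. For fixed $X$, each selection is determined by the parameters listed before it. The transcript is then determined by at most $\ell\Nact$ parameter entries. Finally, the independence of $X$ and $\xi$ gives $I(X;Z)\le I(X;Z\mid\xi)\le H(Z\mid\xi)$, and likewise $I(\xi;Z)\le H(Z\mid X)$.
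\end{proof}

\subsection{The approximation term}

Suppose that an architecture approximates every $f\in\cF_w$ with squared error at most $\eta>0$. Write $A=\Nact$. For each $j$, let $y_j\ge0$ be the unique solution of
\[
y_j=w_j^2\Bigl[(1+y_jA/\eta)\,E^{\min(1,\,y_jt/\eta)}\Bigr]^{-\alpha}.
\]
It exists because the right side is continuous and nonincreasing in $y_j$. We claim that $\sum_jy_j\le C\eta$. We apply Lemma~\ref{lem:direct} to two kinds of indices. In each case we choose $\theta(\xi)$ with $\|T_{\theta(\xi)}-f_\xi\|^2\le\eta$.

\paragraph{Indices with $0<y_jt\le\eta$.}
Take any finite set of such indices, and put $q_j=1+y_jA/\eta$ and $u_j=1+(y_jt/\eta)\log E$. Then \eqref{eq:adm} holds and $y_j/q_j\le\eta/A$. Also $u_j\ge(y_jt/\eta)\log(eE)$, so $y_j/u_j\le\eta/\Rr$. Let $Z$ be the transcript. Lemmas~\ref{lem:direct} and~\ref{lem:transcript} give $\sum y_j\le C_1(2+b\ell+\ell)\eta$.

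\paragraph{Indices with $y_jt>\eta$.}
Take any finite set of such indices, and put $q_j=(1+y_jA/\eta)E$ and $u_j=1$. Then \eqref{eq:adm} holds and $y_j/q_j\le\eta/(AE)$. Let $Z=\theta(\xi)$. Now $I(X;Z)=0$ and $I(\xi;Z)\le b\Ntot\le bAE$. Hence $\sum y_j\le C_1(2+b)\eta$.

\medskip
This proves the claim, with some $C\ge1$. The shares $p_j=y_j/(C\eta)$ are feasible in \eqref{eq:psi}, so
\[
C^{-\alpha}\Psi(A,E,Ct)\le\Psi(CA,E,Ct)\le\sum_jy_j\le C\eta .
\]
This is the lower bound of Theorem~\ref{thm:approx}. It also bounds $\cR_n$, because $\cR_n\ge\cA$.

\subsection{The data term}

Let $z_j$ be the $j$th summand of $\cD_n$. Then $z_j\max(1,nz_j)^\alpha\le w_j^2$ and $z_1\ge1/n$. Let $\cJ$ be a finite set of indices of positive weight that contains $1$. For a constant $K'\ge1$, put
\[
y_j=(1+K')^{-\alpha}z_j,\qquad q_j=1+K'nz_j,\qquad u_j=1 .
\]
Then \eqref{eq:adm} holds, and $\max_jy_j/q_j\le\min(y_1,1/n)/K'$.

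Let $Z$ be the training sample generated by $f_\xi$, let $X$ be a fresh input, and let $T=T_{\hat\theta}(X)$. Then $I(X;Z)=0$. Comparing the law of the sample with its law under the zero target gives $I(\xi;Z)\le n\sum_jy_j/(2\sigma^2)$. Lemma~\ref{lem:direct} yields
\[
\sum_jy_j\le C_1\,\EE\|T_{\hat\theta}-f_\xi\|^2+\frac{C_1}{K'}\Bigl(1+\frac1{2\sigma^2}\Bigr)\sum_jy_j .
\]
Choose $K'$ so that the last coefficient is at most $1/2$, and let $\cJ$ increase. This gives $\cR_n\ge c\,\cD_n$ and completes the lower bound of Theorem~\ref{thm:gen}. \qed

\section{Proof of the Upper Bounds in Theorems~\ref{thm:approx} and~\ref{thm:gen}}\label{app:upper}

In this appendix $A=t\Pexp$, so $A\asymp\Nact$. Divide the experts of each layer into $k$ \emph{banks} of $\lfloor E\rfloor$ experts, leaving any others unused. Each of the $t$ banks will supply one call.

The token state holds finitely many input factors and an accumulator. Attention is zero and the gates equal $1/k$. Each selected expert adds to the accumulator a linear combination of fixed functions, whose coefficients are its stored bits. The readout returns the accumulator of the first token. An integer is stored as a difference of two binary expansions. Because the output is linear in the bits, a list of bits can be split freely among banks that use the same routing rule.

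\subsection{Construction from an assignment of factors to banks}

\begin{lemma}\label{lem:build}
Let $\cJ$ be finite. Suppose that each $j\in\cJ$ has a number $e_j\in(0,1]$ with $e_j\Pexp\ge C_*$ and is assigned to $t_j\ge1$ banks. Suppose that in each bank the assigned numbers $e_j$ sum to at most $1$. Put
\[
\varepsilon=\sum_{j\in\cJ}w_j^2\bigl(t_je_j\Pexp E^{e_j}\bigr)^{-\alpha}+\sum_{j\notin\cJ}w_j^2+(AE)^{-\alpha}.
\]
Then $\cA\le C\varepsilon$ and $\cR_n\le C(\varepsilon+\cD_n)$, with routers and experts as described in Theorem~\ref{thm:approx}.
\end{lemma}

\begin{proof}
\textbf{Step 1: routing.}
Let $s_j$ be the largest $s$ with $\mathcal N(s)\le\lfloor E\rfloor^{e_j}$. Then $2^{s_jd}\asymp E^{e_j}$. The \emph{address} of an input in a bank lists, for each factor $j$ assigned to the bank, the dyadic cube of side $2^{-s_j}$ that contains $x_j$. A bank has at most $\prod_j\mathcal N(s_j)\le\lfloor E\rfloor$ addresses. Give one expert to each address.

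This is a top-$k$ router. Take as logit minus the Hamming distance between the address of the expert and the corresponding binary digits of the input, and give unused experts the logit $-1$. Exactly one expert in each bank then has logit $0$.

\textbf{Step 2: storage.}
We represent factor $j$ by an element $g_j\in\cS_{\lambda_j}$ with $\lambda_j\ge s_j$. By Lemma~\ref{lem:spline}(c), its values on one cube are determined by at most $C_3(s_j+2^{(\lambda_j-s_j)d})$ bits. Reserve $\lfloor e_j\Pexp/2\rfloor\ge e_j\Pexp/4$ entries for factor $j$ in each expert of its $t_j$ banks.

By \eqref{eq:shape} and the hypothesis on $e_j$,
\[
s_j\le C(1+e_j\log E)\le2Ce_j\Pexp/C_* .
\]
For large $C_*$, both $C_3s_j$ and $C_3$ are therefore at most $e_j\Pexp/8$. Choose $\lambda_j\ge s_j$ maximal with $C_32^{(\lambda_j-s_j)d}\le t_je_j\Pexp/8$. The bits for one cube then fit into the reserved entries of the $t_j$ selected experts, and
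\begin{equation}\label{eq:res}
2^{\lambda_jd}\ge c\,t_je_j\Pexp E^{e_j}.
\end{equation}
The network can thus compute $\sum_{j\in\cJ}w_jg_j(x_j)$ for any choice of the $g_j\in\cS_{\lambda_j}$.

\textbf{Step 3: centering and approximation.}
Since $|\cJ|\le A$, the mean of this sum is $O(A)$. Storing it to accuracy $(AE)^{-\alpha/2}$ takes $O(\log(eAE))$ bits. For large $C_*$, this is at most $A/2$. Spread these bits over the unreserved entries, with identical copies in all experts of a bank, and subtract the stored value from the output.

Next replace $B$ by its ReLU approximation with accuracy $(AE)^{-\alpha/2}/A$. This changes the output by $O((AE)^{-\alpha/2})$, and the called experts have $O(A\log(AE))$ nonzero weights. Centered functions of different factors are orthogonal. The resulting network therefore satisfies
\begin{equation}\label{eq:err}
\|T_\theta-f\|^2\le C\Bigl[\sum_{j\in\cJ}w_j^2\|g_j-f_j\|^2+\sum_{j\notin\cJ}w_j^2+(AE)^{-\alpha}\Bigr].
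\end{equation}
Lemma~\ref{lem:spline}(b) and \eqref{eq:res} now give $\cA\le C\varepsilon$.

\textbf{Step 4: estimation.}
If $nw_j^2<1$, set $\hat g_j=0$. The cost is at most $w_j^2$, which is the $j$th summand of $\cD_n$. Otherwise, let $\lambda$ be the largest integer at most $\lambda_j$ with $2^{\lambda d}\le(nw_j^2)^{1/(1+\alpha)}$. Let $\hat g_j$ minimize the empirical mean of $(Y-w_jg(X_j))^2$ over $g\in\cS_\lambda\subset\cS_{\lambda_j}$.

The residual $\zeta=Y-w_jf_j(X_j)$ is centered and independent of $X_j$. By Hoeffding's lemma it is sub-Gaussian with variance proxy $\sigma^2+W$. For $g\in\cS_\lambda$, put $h_g=w_j(g-f_j)$. The excess loss of $g$ is $U_g=h_g(X_j)^2-2\zeta h_g(X_j)$. Since $|h_g|\le C$, a small constant $s>0$ satisfies
\[
\EE e^{-sU_g}\le\EE e^{-sh_g(X_j)^2/2}\le e^{-s\|h_g\|^2/4}.
\]
Let $\bar U_g$ be the empirical mean of $U_g$. Then $\EE\exp\bigl(sn(\|h_g\|^2/4-\bar U_g)\bigr)\le1$. Summing over $g$ and applying Jensen's inequality gives
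\[
\EE\max_g\bigl(\|h_g\|^2/4-\bar U_g\bigr)\le\frac{\log|\cS_\lambda|}{sn}.
\]
The estimator minimizes $\bar U_g$, and $\EE\bar U_g=\|h_g\|^2$ for fixed $g$. Hence
\[
w_j^2\,\EE\|\hat g_j-f_j\|^2\le C\Bigl(w_j^22^{-2\beta\lambda}+\frac{2^{\lambda d}}n\Bigr)
\le C\Bigl(w_j^22^{-2\beta\lambda_j}+w_j^{2/(1+\alpha)}n^{-\alpha/(1+\alpha)}\Bigr).
\]
Insert this into \eqref{eq:err} to obtain $\cR_n\le C(\varepsilon+\cD_n)$.
\end{proof}

\subsection{From shares to an assignment}

Fix feasible shares $(p_j)$. Put
\[
e_j=\min(1,p_jt/2),\qquad t_j=\max(1,\lfloor p_jt/2\rfloor),\qquad \cJ=\{j:e_j\Pexp\ge C_*\}.
\]
Then $p_jt/4\le t_je_j\le p_jt/2$, and $\cJ$ is finite.

For each $j\in\cJ$, create $t_j$ items of size $e_j$. Pack them into bins of capacity $1$, opening a new bin only when an item fits in no existing bin. Any two bins then have total load greater than $1$. The total size is at most $t/2$, so at most $t$ bins are used. If $t_j>1$ then $e_j=1$, so the items of one factor lie in different bins. Taking the bins as banks gives an assignment as in Lemma~\ref{lem:build}.

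For $j\in\cJ$ we have $p_jA\ge1$, so $t_je_j\Pexp\ge(1+p_jA)/8$. For $j\notin\cJ$ we have $e_j<1$, so $p_jA<2C_*$. In that case \eqref{eq:shape} also gives $E^{e_j}\le e$, and hence $(1+p_jA)E^{e_j}\le C$. Finally, $(1+p_1A)E^{e_1}\le2AE$. Together these bounds give
\[
\varepsilon\le C\sum_jw_j^2\bigl[(1+p_jA)E^{e_j}\bigr]^{-\alpha}.
\]
Take the infimum over the shares and use $A\asymp\Nact$. \qed

\section{Proof of the Neural Scaling Laws}\label{app:laws}

For power-law weights, put $\rho=(1+\tau)/(1+\alpha)$. Then $1+\tau-\rho\alpha=\rho$ and $(\rho-1)(1+\alpha)=\tau-\alpha$.

\subsection{Proof of Theorem~\ref{thm:power}}

We evaluate $\Psi=\Psi(A,E,t')$ for $A=\Nact$ and $t'\in\{t/2,Ct\}$. Put $R=t'\log(eE)$. Then $R\asymp\Rr$, and $1/2\le R\lesssim A$ by \eqref{eq:shape}.

\paragraph{Lower bounds on $\Psi$.}
The term $j=1$ gives $\Psi\gtrsim(AE)^{-\alpha}$. Let $J$ be an integer with $R\lesssim J\lesssim A$. For any feasible shares, at least $J$ of the indices $j\le2J$ have $p_j\le1/J$. For these indices,
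\[
(1+p_jA)E^{p_jt'}\le(1+A/J)\,e^{R/J}\lesssim A/J .
\]
Hence $\Psi\gtrsim A^{-\alpha}J^{\alpha-\tau}$. Take $J=\lceil R\rceil$ if $\tau>\alpha$, and $J=A$ if $\tau<\alpha$.

\paragraph{Upper bound when $\tau>\alpha$.}
Here $\rho>1$. If $E\le e$, the shares $p_j=cj^{-\rho}$ give $\Psi\lesssim A^{-\alpha}\asymp(AE)^{-\alpha}$. Suppose that $E>e$, so that $t'\log E\ge R/2$. Let $\varphi(u)=u^{-1/2}$ for $u\le1$ and $\varphi(u)=u^{-\rho}$ for $u>1$. This function is decreasing and integrable, so the shares
\[
p_j=c\,j^{-\rho}+c\,R^{-1}\varphi(j/R)
\]
are feasible for small $c$.

An index with $p_jt'\ge1$ contributes $O(j^{-\rho}(AE)^{-\alpha})$. Any other index contributes, with $u=j/R$, at most
\[
CA^{-\alpha}R^{-\nu-1}\,u^{-1-\tau}\varphi(u)^{-\alpha}e^{-c\alpha\varphi(u)/2}
\ \lesssim\ A^{-\alpha}R^{-\nu-1}\min(1,u^{-\rho}).
\]
Summing over $j$ gives $\Psi\lesssim(AE)^{-\alpha}+A^{-\alpha}R^{-\nu}$.

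\paragraph{Upper bound when $\tau<\alpha$.}
Here $\rho<1$. Take $p_j=cA^{\rho-1}j^{-\rho}$ for $j\le A$, and $p_j=0$ otherwise. Then
\[
\Psi\lesssim A^{-\rho\alpha}\sum_{j\le A}j^{-\rho}+\sum_{j>A}j^{-1-\tau}\asymp A^{-\tau}.
\]

\paragraph{The data term.}
The $j$th summand of $\cD_n$ equals $j^{-\rho}n^{-\alpha/(1+\alpha)}$ for $j\le n^{1/(1+\tau)}$, and $j^{-1-\tau}$ for larger $j$. The sum has order $n^{-\alpha/(1+\alpha)}$ if $\rho>1$, and $n^{-\tau/(1+\tau)}$ if $\rho<1$. Theorem~\ref{thm:gen} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:mixed}}

By Taylor's theorem, the projection onto $\cW_l$ of a function in the unit ball of $C^\beta$ has norm at most $C2^{-\beta l}$. Hence $c\,\cF_w\subset\cF_w^{\mathrm{mix}}$. The lower bound follows from Theorem~\ref{thm:approx} and the evaluation of $\Psi$ above. For the upper bound, put $A=t\Pexp$ and $N=AE\asymp\Ntot$, and fix $0<\delta<\alpha$.

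\paragraph{Step 1: sizes of the blocks.}
For a sequence $\bl$, let $u$ be the number of its nonzero entries, and put
\[
\pi=\prod_{j:\,l_j>0}j,\qquad H=\pi^\rho\prod_j2^{dl_j}.
\]
For $l\ge1$, the space $\cW_l$ has an orthonormal basis with $O(1)$ functions supported in each dyadic cube of side $2^{1-l}$. So $\cW_\bl$ has an orthonormal basis grouped by disjoint supporting boxes, with at most $C_4^u$ functions per box for a constant $C_4\ge1$. For $f\in\cF_w^{\mathrm{mix}}$, after enlarging $C_4$,
\[
\|\Delta_\bl f\|^2\le H^{-\alpha}\pi^{-\rho},\qquad \dim\cW_\bl\le C_4^uH\pi^{-\rho}.
\]
Since $H\ge u!$, we have $C_4^u\le C_\delta H^\delta$. Moreover,
\[
\Sigma:=\sum_\bl C_4^u\pi^{-1}H^{-\delta}=\prod_j\Bigl(1+C_4\,j^{-1-\rho\delta}\sum_{l\ge1}2^{-dl\delta}\Bigr)<\infty .
\]

\paragraph{Step 2: truncation.}
For a large constant $K_\delta$, put
\[
\Lambda=K_\delta N^{(\rho+2)\delta},\quad A_0=A/\Lambda,\quad J_0=t/\Lambda,\quad H_1=A_0E\le N,\quad H_2=A_0J_0^{\rho-1}\le N^\rho .
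\]
Keep the \emph{head} blocks, for which $\pi\le J_0$ and $H\le H_1$. Keep also the \emph{tail} blocks, for which $\pi>J_0$ and $H\le H_2$. Termwise comparison with the series $\Sigma$ gives
\begin{align*}
\text{number of head blocks}&\le\Sigma J_0H_1^\delta\le\Sigma J_0N^\delta,\\
\text{total head dimension}&\le\Sigma H_1^{1+\delta}\le\Sigma A_0EN^\delta,\\
\text{total tail dimension}&\le\Sigma H_2^{1+\delta}J_0^{1-\rho}\le\Sigma A_0N^{\rho\delta},\\
\text{discarded squared norm}&\le\Sigma\bigl(H_1^{\delta-\alpha}+H_2^{\delta-\alpha}J_0^{1-\rho}\bigr)
\le\Sigma N^{\rho\delta}\bigl((A_0E)^{-\alpha}+A_0^{-\alpha}J_0^{-\nu}\bigr).
\end{align*}
The kept coefficients lie in $[-1,1]$. Round each to $O(\log N)$ bits, with total squared error at most $N^{-\alpha}$.

\paragraph{Step 3: storage.}
We use banks as in Appendix~\ref{app:upper}. For each head block, divide its boxes greedily into $\lfloor E\rfloor$ groups, each with at most $2\dim\cW_\bl/E+C_4^u$ coefficients. The address is the group containing the input, or a fixed group if none contains it. Give the block just enough banks of its own to hold the bits of its largest group. Store all tail coefficients in further banks, with identical copies in every expert of a bank.

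Since $J_0\le A_0$, the number of bits required per input is at most
\[
C_\delta A_0\bigl(N^{2\delta}+N^{\rho\delta}\bigr)\log N .
\]
For large $K_\delta$ this is at most $A/3$, and there are at most $t/3$ head blocks. Rounding up the number of banks costs less than one bank per head block and less than one for the tail. So fewer than $2t/3+1$ banks are used, and hence at most $t$.

The squared error is at most $C_\delta N^{O(\delta)}(N^{-\alpha}+A^{-\alpha}t^{-\nu})$. Since $\Rr\le t\log(eN)$ and $\delta$ is arbitrarily small, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:geo}}

Here $\cD_n=Jn^{-\alpha/(1+\alpha)}$ and $\Nact^{1-\gamma}\Ntot^\gamma\asymp\Nact E^\gamma$. Constants may depend on $J$.

\paragraph{Upper bound.}
Apply Lemma~\ref{lem:build} with $\cJ=\{1,\dots,J\}$. If $t\ge J$, take $e_j=1$ and $t_j=\lfloor t/J\rfloor$. If $t<J$, take $e_j=1/\lceil J/t\rceil$ and $t_j=1$. In the second case the hypothesis $e_j\Pexp\ge C_*$ can fail only if $\Pexp<JC_*$. Then $\Nact$ and $E$ are bounded by \eqref{eq:shape}, and the zero predictor suffices.

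\paragraph{Lower bound.}
Theorem~\ref{thm:gen} gives the data term. It also settles the case $t\ge J$, because $\Psi\gtrsim(\Nact E)^{-\alpha}$. Let $t<J$.

Use the random target of Appendix~\ref{app:direct} with $m$ bumps for every factor and common amplitude $a=c_0m^{-\beta/d}$. Let $\theta(\xi)$ be a best parameter for $f_\xi$, and let $Z$ be the transcript. Let $G$ be the event that every $\Phi_j$ is a signed coordinate vector. It has probability at least $\delta=c_0^J$. By Lemmas~\ref{lem:rank} and~\ref{lem:transcript} and Markov's inequality, there is $r=O(\Nact)$ with $\Pr(\rank P_Z>r)\le\delta/4$.

Fix a projection $P$ of rank at most $r$. Let $U_j$ be the image of its range under the coordinate projection onto block $j$, so that $\dim U_j\le r$. Suppose that $G$ holds and $\|P^\perp\Phi\|\le a/2$. Then each $\Phi_j$ is within $1/2$ of $U_j$, so its projection onto $U_j$ has squared norm at least $3/4$. The squared norms of the projections of all coordinate vectors sum to $\dim U_j$. Hence at most $2r$ coordinates qualify in each block. By independence of the factors,
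\[
\Pr\bigl(G,\ \|P^\perp\Phi\|\le a/2\bigr)\le(2C_0r/m)^J .
\]

For fixed $\xi$, the transcript takes at most $(eE)^t$ values. A union bound gives
\[
\Pr\bigl(G,\ \rank P_Z\le r,\ \|P_Z^\perp\Phi\|\le a/2\bigr)\le(eE)^t(2C_0r/m)^J .
\]
This is at most $\delta/4$ for $m=\lceil C\Nact E^{t/J}\rceil$ with $C$ large. So $\|P_Z^\perp\Phi\|>a/2$ with probability at least $\delta/2$. By \eqref{eq:var},
\[
\cR_n\ge\cA\ge\delta a^2/64\gtrsim\bigl(\Nact E^{t/J}\bigr)^{-\alpha}. \tag*{\qed}
\]

\subsection{Proof of Corollary~\ref{cor:compute}}

Under the stated constraints, \eqref{eq:law} gives
\[
\cR_n\gtrsim\Nact^{-(\alpha+g\nu)}(\log\mathsf C)^{-\nu}+(\mathsf C/\Nact)^{-\alpha/(1+\alpha)}.
\]
Apart from the logarithm, the two terms balance at $\Nact=N:=\mathsf C^{\alpha_C/(\alpha+g\nu)}$, where both equal $\mathsf C^{-\alpha_C}$. This proves the lower bound.

For the upper bound, take $t=\lfloor N^g\rfloor$, $\Pexp=\lceil N/t\rceil$, $\Psh=0$, $E=\lceil t^{\nu/\alpha}\rceil$ and $n=\lfloor\mathsf C/\Nact\rfloor$. Since $g<1$, condition \eqref{eq:shape} holds for large $\mathsf C$. Each of the three terms of \eqref{eq:law} is then $O(\mathsf C^{-\alpha_C})$. \qed

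\end{document}
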